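# Instance-Optimal Adaptive Sampling for Motif-based Graph Partitioning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sampling methods for motif-based graph partitioning draw candidate subgraphs, test whether they are motif instances, and pass the estimated edge weights to a partitioning kernel. We determine, for every individual input and up to logarithmic factors, how many tests are needed to estimate all cuts, or the whole Laplacian, within a constant relative error ε. We assume a fixed motif size and treat the test as a black box. The answer is a sum over the candidates of capped inverse connectivities or effective resistances. On every input of size N, our adaptive algorithm makes at most O(ε⁻¹ log³ N) times the expected number of tests of any correct algorithm, including one designed for that input. The factor 1/ε is necessary, and Θ(log N / log log N) rounds of sampling are necessary and sufficient for a polylogarithmic ratio. The lower bound rests on an approximate Gomory–Hu theorem for effective resistance: n − 1 potentials certify all pairwise resistances of an n-vertex graph within a factor π ln n. The algorithm is also fast in the ordinary sense. If each of the m edges of a graph is weighted by one plus its number of triangles, it computes a spectral approximation in Õ(m/ε²) time, although approximating the individual weights would decide triangle-freeness.**

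## I. Introduction

Motif-based graph partitioning (MGP) weights each edge by the number of motif instances that contain it and then runs a partitioning kernel on the weighted graph [2], [3], [4]. Computing the weights is the expensive step. Huang, Li, Bao and Li [1] proposed to estimate them by drawing connected subgraphs and testing each against the motif. Their adaptive method SMGP+ uses the current estimate to move samples towards the edges that matter for partitioning, and it converges quickly in experiments.

The analysis in [1] does not explain this success. Its concentration bounds concern one fixed edge or partition, depend on the smallest sampling probability, and show no benefit from adaptivity. Three questions remain. Where should the samples go? How much can adaptivity save on a given graph? Could a cleverer rule save more?

A worst-case analysis cannot answer these questions, since on a motif-free graph every candidate has to be tested. We therefore ask for *instance optimality* [5]: one algorithm should compete, on each input, with the best correct algorithm for that input. The competitor may have the answer built in and only needs to verify it.

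We work in the model underlying [1]. The candidates are known, and an algorithm learns whether a candidate is an instance only by testing it. It must output weights that preserve all cuts, or the Laplacian quadratic form, within 1 ± ε, so that the kernel can be chosen afterwards. Let r(c) be the largest inverse connectivity (for cuts) or effective resistance (for the Laplacian) between two vertices of the candidate c, measured in the true weighted graph. The governing quantity is

$$\Phi_\epsilon=\sum_{\text{candidates }c}\min\{1,\ r(c)/\epsilon\}.$$

For motifs of fixed size and inputs of size N, our contributions are as follows.

1) We give an adaptive algorithm, SAS, that makes Õ(Φ_ε/ε) tests without any prior knowledge of the weights (Sections III and IV).
2) We prove that every correct algorithm makes Ω(Φ_ε) tests for cuts, and Ω(Φ_ε/log n) tests for the Laplacian, **on every input**. Hence SAS is instance-optimal within O(ε⁻¹ log³ N). This is our main result (Sections V-A to V-C).
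3) We determine the number of rounds needed for a polylogarithmic ratio and show that the factor 1/ε is unavoidable. We also show that no comparable theorem holds if the task is only to output one good cut (Section V-D).
4) We obtain running times that do not depend on the black-box model. For h-cliques in a graph of degeneracy κ whose edges all have weight at least β > 0, the time is Õ(m + ε⁻²mκ^{h−3}/β), against O(mκ^{h−2}) for enumeration [19]. This is near-linear for the weights "one plus the number of triangles", and for pure triangle weights when every edge lies in a triangle (Section VI).

The algorithm adapts known sparsification techniques, which we credit where they are used. The new ingredients are the lower bound for each input and the theorem on resistances behind it.

## II. Problem Formulation

Let V be a set of n ≥ 2 vertices and let h be a constant bounding the motif size. Hidden constants may depend on h. Throughout, 0 < ε ≤ 1/2.

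**Definition 1** (Candidates and Tests). *A candidate c is a connected simple graph with vertex set V(c) ⊆ V, where 2 ≤ |V(c)| ≤ h, and edge set E(c). An algorithm is given a nonempty family 𝒞 of candidates, with repetitions allowed. An unknown subfamily ℐ ⊆ 𝒞 consists of the instances. A test of c reveals whether c ∈ ℐ.*

In [1], 𝒞 consists of the connected induced h-vertex subgraphs of a graph G, and the test is isomorphism to the query motif. Wedge and path sampling use other families. The test may also inspect directions, labels or timestamps. If 𝒞 consists of all vertex pairs, a test is an adjacency-matrix query.

**Definition 2** (Motif-based Weights). *Given known rational base weights b_e ≥ 0, the weight of a vertex pair e is w_e = b_e + |{c ∈ ℐ : e ∈ E(c)}|.*

The standard problem has b = 0. Positive base weights model clustering by edges and motifs together [8]. The *input size* is an integer N ≥ max{3, n, |𝒞|, Σ_e b_e}. For subgraph families and polynomially bounded b, we have log N = O(log n).

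**Definition 3** (Approximation). *For p ∈ {1, 2} and a potential x ∈ ℝ^V, the energy is*

$$\mathcal E_w(x)=\sum_{e=uv}w_e|x_u-x_v|^p .$$

*Nonnegative weights ŵ are an ε-approximation of w if (1−ε)𝓔_w(x) ≤ 𝓔_ŵ(x) ≤ (1+ε)𝓔_w(x) for all x.*

For p = 1, integrating over the level sets of x shows that this is the same as preserving all cuts. For p = 2 it is spectral approximation, which also preserves all cuts. Our statements cover both values of p unless we say otherwise. We write 𝓔_c for the energy of a candidate with unit weights.

Either guarantee suffices for the objectives of [1]. The weight cut by a k-way partition is half the sum of the cuts around its parts, and volumes are sums of singleton cuts. So, for all partitions simultaneously, the edge-cut weight and the conductance change by a factor 1 ± O(ε), and the modularity changes by O(ε).

**Definition 4** (Optimum on an Input). *Fix 𝒞, b, p and ε. A randomized algorithm is correct if, for every ℐ ⊆ 𝒞, it outputs an ε-approximation with probability at least 2/3. OPT(ℐ) is the infimum, over correct algorithms, of the expected number of tests made on ℐ. An algorithm has ratio α if it makes at most α·OPT(ℐ) tests in expectation for every ℐ. It has t rounds if it submits its tests in t batches.*

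Correctness for every ℐ is the black-box assumption. It describes samplers, such as inverse-probability estimators, whose guarantees do not depend on what the test checks. It excludes algorithms that deduce the outcome of one test from the internal structure of others, for example by matrix multiplication.

**Definition 5** (Sensitivity). *For distinct vertices u and v, let*

$$r_w(u,v)=\sup\{|x_u-x_v|^p:\ \mathcal E_w(x)\le1\}.$$

*Let r_w(c) be the maximum of r_w over pairs in V(c), and let Φ_ε = Σ_{c∈𝒞} min{1, r_w(c)/ε}.*

For p = 1, r_w(u,v) is the reciprocal of the minimum u–v cut. For p = 2, it is the effective resistance. It is infinite between different components.

For each candidate we fix a *skeleton* T_c, a list of at most h − 1 pairs in V(c) that connect V(c). We use three facts.

- **(P1)** If 𝓔_w ≤ a𝓔_{w′} everywhere, then r_{w′} ≤ a r_w.
- **(P2)** r_w satisfies the triangle inequality (see [9] for p = 2). Hence r_w(c) ≤ Σ_{e∈T_c} r_w(e).
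- **(P3)** For u, v ∈ V(c), we have |x_u − x_v|^p ≤ h𝓔_c(x). This follows by summing along a path in c, with Cauchy–Schwarz when p = 2.

**Example 1.** *Let 𝒞 be all vertex pairs, and let ℐ be a clique on n − 1 vertices with one pendant edge. Pairs inside the clique have sensitivity Θ(1/n), and the remaining n − 1 pairs have sensitivity Θ(1). For constant ε this gives Φ_ε = Θ(n). Uniform sampling needs Ω(n²) tests to see the pendant edge.*

## III. Sampling-based Estimation

This section analyzes a single round, assuming that suitable scores are available.

### A. The Estimator

Given scores z(c) > 0 with sum Z and an integer K ≥ 1, we draw θ = ⌈KZ⌉ candidates independently, choosing c with probability z(c)/Z. For each draw c that is an instance, we add

$$\frac{Z}{\theta\,z(c)}\le\frac1{K z(c)}\tag{1}$$

to every edge of c. This is the unbiased inverse-probability estimator, as in [1].

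### B. Theoretical Analysis

We use two known results.

**Lemma 1** (Matrix Chernoff bound [12]). *Let X_1, X_2, … be finitely many independent positive semidefinite d × d matrices with ‖X_j‖ ≤ ρ and Σ_j 𝔼X_j = I. Then ‖Σ_j X_j − I‖ ≤ ε with probability at least 1 − 2d·exp(−ε²/(3ρ)).*

**Lemma 2** (Cut counting [11, Theorem 1.6]). *In an n-vertex multigraph, let F be a set of edges whose endpoints have connectivity at least s. For α ≥ 1, the cuts δ(S) of size at most αs have fewer than n^{2α} distinct traces δ(S) ∩ F.*

By scaling, Lemma 2 holds for rational weights. The next lemma extends the arguments of [10] and [11] to draws that credit several edges at once.

**Lemma 3.** *Let y = y⁰ + Σ_{c∈ℐ} 1_{E(c)} be weights on at most n + 1 vertices, where y⁰ ≥ 0 is rational and y has total weight O(N²). Suppose z(c) ≥ min{1, r_y(c)} for all c ∈ ℐ. For every constant A there is a constant C such that, with*

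$$K=\lceil C\epsilon^{-2}\log^{3-p}N\rceil,$$

*the sum of y⁰ and the estimate (1) is an ε-approximation of y with probability at least 1 − N^{−A}.*

*Proof.* **Case p = 2.** Let L be the Laplacian of y. Work on its range and conjugate all Laplacians by L^{+/2}, the square root of its pseudoinverse.

For an instance c, we have 𝓔_c ≤ 𝓔_y and 𝓔_c ≤ h² r_y(c)𝓔_y. Its conjugated Laplacian therefore has norm at most h²z(c). By (1), each draw contributes a matrix of norm at most h²/K. Split the contribution of y⁰ into K equal deterministic matrices, each of norm at most 1/K. The expectations sum to I, so Lemma 1 applies.

**Case p = 1.** An edge e of an instance has y_e ≥ 1, so its connectivity 1/r_y(e) lies between 1 and O(N²). Divide these edges into J = O(log N) classes F_j, where F_j contains those with connectivity in [2^j, 2^{j+1}).

An instance containing an edge of F_j has z(c) ≥ 2^{−j−1}, and it has at most h²/2 edges. So one draw adds at most ρ = h²2^j/K in total to F_j.

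Fix a nonempty trace P = δ(S) ∩ F_j. Let σ(P) ≥ 2^j be the least y-weight of a cut with this trace. Let X_P be the sampled weight on P and μ(P) its mean. Put η = (ε/2)(μ + σ/J), so that η² ≥ ε²μσ/J and η ≥ εσ/(2J). Bernstein's inequality gives

$$\mathbb P[|X_P-\mu|\ge\eta]\le2\exp\Big(-\frac{\eta^2}{2\rho\mu+\rho\eta}\Big)\le2\exp\Big(-\frac{\epsilon^2\sigma}{4\rho J}\Big)\le 2N^{-C'\sigma/2^j},$$

where C′ grows linearly with C.

For an integer α ≥ 1, Lemma 2 bounds the number of traces with σ/2^j ∈ [α, α+1) by (n+1)^{2α+2} ≤ N^{8α}. A union bound over α and j shows that, with probability at least 1 − N^{−A}, no trace deviates by its η.

Now take any cut of weight Y, with nonempty traces P_j. We have σ(P_j) ≤ Y for each j and Σ_j μ(P_j) ≤ Y. The error on this cut is at most Σ_j (ε/2)(μ(P_j) + Y/J) ≤ εY. □

## IV. An Adaptive Sampling Framework

### A. An Overview of SAS

The scores in Lemma 3 depend on the unknown weights. SAS (sensitivity-based adaptive sampling) learns them through a sequence of regularized graphs, a device from [13], [14].

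Add a new vertex o. For weights w on V, let w^λ consist of w together with an edge of weight λ from o to every vertex of V. For t rounds, set

$$\lambda_0=2h^2N,\qquad \gamma=\lceil(2n\lambda_0)^{1/t}\rceil,\qquad \lambda_i=\lambda_0\gamma^{-i}\ \ (i<t),\qquad\lambda_t=0 .$$

We allow 1 ≤ t ≤ t* = ⌈log₂(2nλ₀)⌉. Then 2 ≤ γ = O(N^{2/t}). The default is t = t*, for which γ = 2.

**Algorithm 1: SAS**

*Input:* 𝒞, b, p, ε and the number of rounds t. *Output:* estimated weights.

1. Set ŵ₀ ← 0 and take K from Lemma 3.
2. For i = 1, …, t:
   - (a) For each skeleton pair e, compute r̃(e) between one and two times the sensitivity of e in the graph ŵ_{i−1}^{λ_{i−1}}.
   - (b) Set z_e ← min{1, 2γ r̃(e)} and z(c) ← Σ_{e∈T_c} z_e.
   - (c) Sample as in Section III-A, reusing the answers of earlier tests.
   - (d) Set ŵ_i ← b + the estimate (1) from this round.
3. Return ŵ_t.

Step (a) needs no tests. It can be done exactly by maximum flows or linear systems.

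### B. Updating the Sampling Distribution

Write r^i for the sensitivity in w^{λ_i}. On pairs in V, we have r^t = r_w. Call round i *good* if ŵ_i^{λ_i} is a ½-approximation of w^{λ_i}.

**Lemma 4.** *Round 0 is good. If round i − 1 is good, then the scores of round i satisfy*

$$z(c)\ge\min\{1,r^i(c)\}\qquad\text{and}\qquad z_e\le8\gamma\min\{1,r_w(e)\}.$$

*Proof.* The total weight of w is at most h²N. Also |x_u − x_v|^p ≤ 2|x_u − x_o|^p + 2|x_v − x_o|^p. Hence

$$\mathcal E_w(x)\le\lambda_0\sum_{v\in V}|x_v-x_o|^p .$$

The star at o thus carries at least half the energy of w^{λ₀}, so round 0 is good.

We next show that, for all pairs e in V,

$$\min\{1,r^i(e)\}\le\gamma\,r^{i-1}(e).\tag{2}$$

For i < t this follows from (P1). For i = t, let e = uv and τ = min{1, r_w(e)}. There is a potential with x_u = 1, x_v = 0 and 𝓔_w(x) ≤ 1/τ. Truncating it to [0, 1] does not increase its energy. With x_o = 0, its energy in w^{λ_{t−1}} is at most (1 + nλ_{t−1})/τ. Since nλ_{t−1} ≤ γ/2 ≤ γ − 1, inequality (2) follows.

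If round i − 1 is good, (P1) gives (2/3)r^{i−1}(e) ≤ r̃(e) ≤ 4r^{i−1}(e). With (2), this yields z_e ≥ min{1, r^i(e)}. Summing over the skeleton and using (P2) proves the first claim. The second follows from r^{i−1}(e) ≤ r_w(e). □

### C. Theoretical Analysis

**Theorem 1.** *For every ℐ, SAS outputs an ε-approximation with probability at least 1 − 1/N. Its expected number of tests is O(εγtKΦ_ε + t). With the default t, this is O(ε⁻¹(Φ_ε + 1) log^{4−p} N).*

*Proof.* Suppose round i − 1 is good. By Lemma 4, we may apply Lemma 3 to y = w^{λ_i}. So round i gives an ε-approximation, and is in particular good, except with probability N^{−A}. Choose the constant A so that tN^{−A} ≤ 1/N. Since λ_t = 0, correctness follows.

After a good round, z(c) ≤ 8γh·r_w(c). The expected number of draws of c in the next round is at most Kz(c) + z(c)/Z. The terms z(c)/Z sum to one in each round. Runs containing a failed round contribute at most |𝒞|/N ≤ 1 to the expected number of tests. Since no candidate is tested twice, the expectation is at most

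$$1+t+\sum_c\min\{1,\ 8\gamma hKt\,r_w(c)\}\ \le\ 1+t+8\epsilon\gamma hKt\,\Phi_\epsilon .$$

The last step uses εK ≥ 1. □

## V. Instance Optimality

To bound OPT(ℐ) from below, we find many disjoint sets of candidates, each of which must be inspected. A single candidate usually changes the energy too little. We therefore need many candidates whose effects add up on *the same* potential. The following theorem supplies a short list of potentials that serves all candidates.

### A. A Gomory–Hu Theorem for Effective Resistance

Put Λ = 1 for p = 1 and Λ = π ln n for p = 2.

**Theorem 2.** *Every connected weighted graph on n ≥ 2 vertices has a family of at most n − 1 potentials, each of energy 1, with the following property. For every pair u ≠ v, some member x satisfies*

$$|x_u-x_v|^p\ge r_w(u,v)/\Lambda .$$

*Proof.* For p = 1, the n − 1 cuts of a Gomory–Hu tree [6] include a minimum u–v cut for every pair. Take their indicator vectors, scaled to energy 1.

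Let p = 2, let L be the Laplacian, and put a_v = L^{+/2}1_v. Then ‖a_u − a_v‖² = r_w(u,v). The triangle inequality for r_w says that these points form no obtuse angle:

$$\langle a_u-a_v,\ a_u-a_{v'}\rangle\ge0\qquad\text{for all }u,v,v'.\tag{3}$$

We claim that every set S of at least two vertices contains a vertex u for which one potential serves all the pairs (u, v) with v ∈ S∖{u}. The theorem follows by starting with S = V and repeatedly deleting u.

Let g be a standard Gaussian vector, and let H_u be the event that ⟨g, a_u − a_v⟩ ≥ 0 for all v ∈ S. These events cover the whole space, so some u ∈ S has ℙ[H_u] ≥ 1/n. Fix this u and put μ = 𝔼[g | H_u].

*The vector μ is short.* By Jensen's inequality,

$$e^{\|\mu\|^2}\le\mathbb E\big[e^{\langle g,\mu\rangle}\mid H_u\big]\le n\,\mathbb E\big[e^{\langle g,\mu\rangle}\big]=n\,e^{\|\mu\|^2/2}.$$

Hence ‖μ‖² ≤ 2 ln n.

*The vector μ separates u from each v ∈ S∖{u}.* Let d be the unit vector in the direction a_u − a_v. Write g = ξd + g′, where g′ is orthogonal to d. Then ξ is a standard normal variable independent of g′.

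Fix g′. By (3), each inequality defining H_u has a nonnegative coefficient on ξ, and the inequality for v itself reads ξ ≥ 0. So the set of ξ for which H_u holds is either empty or a half-line [τ, ∞) with τ ≥ 0. On such a half-line,

$$\mathbb E[\xi\mid\xi\ge\tau]\ge\mathbb E[\xi\mid\xi\ge0]=\sqrt{2/\pi}.$$

Averaging over g′ gives ⟨μ, a_u − a_v⟩ ≥ √(2r_w(u,v)/π).

Finally, take x = L^{+/2}μ. Then x_u − x_v = ⟨μ, a_u − a_v⟩, and 0 < xᵀLx ≤ ‖μ‖² ≤ 2 ln n. After scaling x to energy 1, we have (x_u − x_v)² ≥ r_w(u,v)/(π ln n) for all v ∈ S∖{u}. □

Gaussian projections of point sets satisfying (3) are familiar from [17]. The half-line step is an elementary case of the positive association of positively correlated Gaussians [16].

### B. A Lower Bound for Every Input

Call D ⊆ 𝒞 *critical* for ℐ if no output is an ε-approximation for both ℐ and the symmetric difference ℐ △ D. The first part of the next lemma is the block sensitivity argument of [15].

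**Lemma 5.**

*(a) If D is critical, a correct algorithm running on ℐ tests a member of D with probability at least 1/3.*

*(b) Suppose D ⊆ ℐ or D ∩ ℐ = ∅. If some x satisfies Σ_{c∈D} 𝓔_c(x) > 4ε𝓔_w(x), then D is critical.*

*Proof.* (a) Run the algorithm on ℐ and on ℐ △ D with the same random bits. With probability at least 1/3 both outputs are correct, and then they differ. This requires a test in D.

(b) Let E and E′ be the energies of x for ℐ and for ℐ △ D. If D is added, then E′ > (1 + 4ε)E, so (1 − ε)E′ > (1 + ε)E because ε ≤ 1/2. If D is removed, then E′ < (1 − 4ε)E, so (1 + ε)E′ < (1 − ε)E. In both cases the permitted intervals for the estimated energy are disjoint. □

**Theorem 3.** *For every 𝒞, b and ℐ,*

$$3\,\mathrm{OPT}(\mathcal I)\ \ge\ \frac{\Phi_\epsilon}{5h\Lambda}-2n .$$

*If b = 0, then OPT(ℐ) ≥ Φ_ε/(45h²Λ) and OPT(ℐ) = Ω(1).*

*Proof.* Let n₊ be the number of vertices that are not isolated in w. Apply Theorem 2 to each nontrivial component and extend its potentials by zero. This gives at most n₊ potentials, each of energy 1. Write φ(c) = min{1, r_w(c)/ε}.

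If r_w(c) = ∞, then c meets two components of w, so c ∉ ℐ. The indicator x of one of them has 𝓔_w(x) = 0 < 𝓔_c(x). Thus {c} is critical.

Every other candidate lies within one component. Assign it a potential x that serves a pair attaining r_w(c). By (P3),

$$\mathcal E_c(x)\ge\frac{r_w(c)}{h\Lambda}\ge\frac{\epsilon\,\varphi(c)}{h\Lambda}.\tag{4}$$

Group these candidates by their assigned potential and by whether they belong to ℐ. There are at most 2n₊ groups.

Within each group, form blocks greedily, closing a block as soon as its total φ-value exceeds 4hΛ. A closed block has φ-value at most 4hΛ + 1 ≤ 5hΛ. Each group leaves a remainder of φ-value at most 4hΛ. By (4), the candidates of a closed block have total energy greater than 4ε on their common potential. So the block is critical by Lemma 5(b).

Together with the critical singletons, we have at least Φ_ε/(5hΛ) − 2n₊ disjoint critical sets. Lemma 5(a) gives

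$$3\,\mathrm{OPT}(\mathcal I)\ge\frac{\Phi_\epsilon}{5h\Lambda}-2n_+ ,\tag{5}$$

which proves the first claim.

Now let b = 0. For a non-isolated vertex v, the set of instances containing v is critical, because removing it takes the weighted degree of v from a positive value to zero. A candidate belongs to at most h of these n₊ sets. Hence OPT(ℐ) ≥ n₊/(3h). Substituting into (5) gives

$$\frac{\Phi_\epsilon}{5h\Lambda}\le(3+6h)\,\mathrm{OPT}(\mathcal I)\le9h\,\mathrm{OPT}(\mathcal I).$$

Finally, either n₊ > 0, or ℐ = ∅ and every singleton is critical. In both cases OPT(ℐ) = Ω(1). □

### C. The Main Theorem

**Theorem 4.** *Fix the motif size h and let b = 0. For every candidate family and every ℐ, and for both cut and spectral approximation, SAS makes*

$$O(\epsilon^{-1}\log^3N)\cdot\mathrm{OPT}(\mathcal I)$$

*tests in expectation. With t ≤ t\* rounds, its ratio is O(ε⁻¹ t N^{2/t} log² N). For general b, the same bounds hold with OPT(ℐ) + n in place of OPT(ℐ).*

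*Proof.* Combine Theorems 1 and 3, noting that KΛ = O(ε⁻² log² N) for both values of p. □

Even the smallest motif gives a new statement. Take 𝒞 to be all vertex pairs and ε constant. Then for *every* simple graph, the optimal number of adjacency-matrix queries for spectral approximation is, up to polylogarithmic factors,

$$\sum_{\{u,v\}}\min\{1,\ r_w(u,v)\}.$$

This is the Kirchhoff index with each term capped at one. For cut approximation, inverse connectivities replace the resistances.

### D. What Cannot Be Improved

**Theorem 5.** *Let b = 0.*

*(a) For every family, a correct one-round algorithm makes at least |𝒞|/3 tests in expectation on every input.*

*(b) There is a family of N candidates on which every correct t-round algorithm, with ε = 1/4, has ratio Ω(N^{1/t}/t).*

*(c) For ε ≤ 1/8 and sufficiently large N, every correct algorithm has ratio Ω(1/ε) on that family.*

*(d) Suppose the task is changed to outputting a 2-approximate minimum cut. There is a family of N + 1 candidates on which every correct algorithm has ratio Ω(N).*

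*Proof.* (a) Every singleton is critical for ℐ = ∅, and the tests of a one-round algorithm do not depend on ℐ.

For (b) and (c), take N copies of one edge on two vertices. The task is then to estimate |ℐ|. For nonempty ℐ, we have

$$\mathrm{OPT}(\mathcal I)\le\frac{5N}{\epsilon|\mathcal I|}.\tag{6}$$

To see this, test ⌈4N/(ε|ℐ|)⌉ random candidates. Output |ℐ| if all answers agree with ℐ, and otherwise test everything. On an input that differs from ℐ in at most ε|ℐ|/2 places, the value |ℐ| is an ε-approximation. On any other input, a disagreement is found with probability at least 1 − e⁻². So this algorithm is correct.

(b) Let the ratio be α ≥ 1, put s_i = (1600tα)^i, and suppose that s_t ≤ N/10. Let q_i be the number of tests in the first i rounds on the empty input, with q₀ = 0. Let B_i be the event that q_{i−1} ≤ s_{i−1} and q_i > s_i.

Choose ℐ uniformly among the sets of size ⌊N/(2s_{i−1})⌋, which is at least N/(4s_{i−1}). Fix random bits in B_i. With probability at least 1/2, the first i − 1 rounds miss ℐ, and then round i is the same as on the empty input. By (6),

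$$\tfrac12\,s_i\,\mathbb P[B_i]\le80\,\alpha\,s_{i-1}.$$

So ℙ[B_i] ≤ 1/(10t), and q_t ≤ N/10 with probability at least 9/10. On the empty input, some candidate is therefore tested with probability at most 1/5. This contradicts Lemma 5(a). Hence s_t > N/10, which proves (b).

(c) A correct algorithm distinguishes inputs of density 1/2 from inputs of density 1/2 + 2ε (rounded up). The standard sampling lower bound [18] forces Ω(ε⁻²) expected tests on one such input. By (6), its optimum is O(1/ε).

(d) Take three vertices u, v, v′, with N copies of the edge uv and one copy of vv′. Let the copy of vv′ be an instance. If no copy of uv is an instance, the only valid cut isolates u. If exactly three are, the only valid cut isolates v′.

On an input of the second kind, the optimum is at most two. Test vv′ and one known instance on uv. If both answers are positive, isolating v′ is a minimum cut. Otherwise test everything.

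Now fix any correct algorithm and choose the three instances at random. As in Lemma 5(a), it must test one of them with probability at least 1/3. It does so within its first N/30 tests with probability at most 1/10. So it makes Ω(N) tests in expectation on some input of the second kind. □

By Theorems 4 and 5(b), for constant ε, a polylogarithmic ratio on all families needs Ω(log N / log log N) rounds, and that many suffice. Part (d) explains why we ask for weights that serve every kernel: a single good cut can be far easier to verify than to find.

## VI. Running Time on Graphs

We now drop the black-box model and count all computation. Let G be a simple graph with n vertices, m edges and no isolated vertices. Each edge has weight

$$w_e=b+(\text{number of induced instances of the motif containing }e).$$

Here b is either 0 or between n^{−O(1)} and n^{O(1)}. We take p = 2 and the default t. The notation Õ hides factors polylogarithmic in n/ε.

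**Theorem 6.** *Let β = min_{e∈E(G)} w_e and suppose β > 0. Without knowing β, SAS computes a spectral ε-approximation of w, with high probability, in time*

*(a) Õ(m + ε⁻² nΔ^{h−2}/β) for any connected h-vertex motif, where Δ is the maximum degree of G;*

*(b) Õ(m + ε⁻² mκ^{h−3}/β) for the h-clique with h ≥ 3, where κ is the degeneracy of G.*

*Proof.* In both cases below, all skeleton pairs and all edges of instances are edges of G, and a test takes Õ(1) time.

The graph in step (a) has O(m) edges. After good rounds, its weights are within a factor (n/ε)^{O(1)} of one another. The algorithm of Spielman and Srivastava [10, Theorem 2] approximates all its effective resistances within any fixed factor in Õ(m) time. Repetition and medians make the failure probability N^{−A}.

Let M_e count the occurrences of e in skeletons. Then Z = Σ_e M_e z_e. To draw a candidate, choose e with probability M_e z_e/Z and then choose a uniform occurrence of e. We show below that this takes Õ(1) time after Õ(m) preprocessing. By Lemma 4, the total time is then

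$$\tilde O\Big(m+\epsilon^{-2}\sum_{e\in E(G)}M_e\min\{1,r_w(e)\}\Big).\tag{7}$$

Let R_e be the effective resistance of e in the unweighted graph G. By (P1), r_w(e) ≤ R_e/β. By Kirchhoff's theorem, R_e is the probability that e belongs to a uniform spanning tree of its component.

(a) Fix a spanning tree T of the motif. The candidates are indexed by the homomorphisms from T to G. The graph of a candidate is the subgraph of G induced on the image, and its skeleton lists the images of the edges of T. A homomorphism is an instance if it is an induced embedding of the motif and is lexicographically first among those with the same image.

For each edge of T, dynamic programming on the two remaining subtrees counts the homomorphisms that send it to each oriented edge of G. This takes Õ(m) time, and the same tables give uniform samples in Õ(1) time. We have M_e = O(Δ^{h−2}) and Σ_e R_e ≤ n. Substituting into (7) proves (a).

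(b) Repeatedly delete a vertex of minimum degree, and orient its remaining edges away from it. Write d_v for the degree of v in G and d_v⁺ for its out-degree. For an edge v → u, we have d_v⁺ ≤ min{κ, d_v, d_u}, since v had minimum degree when it was deleted.

A candidate is the complete graph on a vertex v and h − 1 of its out-neighbors, and its skeleton is the star at v. It is an instance if all its edges lie in G. Each h-clique of G arises exactly once. For e = (v → u), a uniform occurrence is a uniform choice of h − 2 further out-neighbors of v, and

$$M_e=\binom{d_v^+-1}{h-2}\le\kappa^{h-3}\min\{d_u,d_v\}.$$

Take a uniform spanning tree in each component, root it, and charge each of its edges to the child endpoint. This shows that

$$\sum_{e=uv}R_e\min\{d_u,d_v\}\le\sum_v d_v=2m .$$

Substituting into (7) proves (b). □

The bound (7) also holds when β = 0, and its sum is at most hΦ_ε. So for these families and b = 0, the entire running time is Õ(m + ε⁻²·OPT(ℐ)).

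**Corollary 1.** *A spectral ε-approximation can be computed in Õ(m/ε²) time for the weights 1 + (number of triangles containing e) on any graph. The same holds for pure triangle weights on any graph in which every edge lies in a triangle.*

In contrast, estimating each of the weights 1 + (number of triangles containing e) within a factor less than √2 decides whether G has a triangle. We know of no near-linear algorithm for that problem. Corollary 1 thus makes precise the observation of [1] that a good partition does not require accurate individual weights. Pure triangle weights on an arbitrary graph also decide triangle-freeness, which is why the second statement has a hypothesis.

## VII. Related Work

**Motif-based partitioning.** The framework comes from [2], [3], [4], and its sampling formulation from [1]. Cade, Labib and Niesen [21] show that spectral motif clustering tolerates relative errors in the individual weights. Kapralov et al. [7] construct reweighted subgraphs that preserve non-induced motif cuts, using enumeration or matrix multiplication. Jiang and Peng [20] accelerate the triangle case by quantum listing. These sparsifiers are a different output from our estimated weights, and they need no lower bound on the weights. Sublinear algorithms [22], [23] count or sample instances globally. None of these works compares its cost with the optimum on each input.

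**Sparsification with queries.** Sampling by resistance and by connectivity is due to [10] and [11]. The cut-counting theorem was found independently by Hariharan and Panigrahi, as noted in [11]. Learning the sampling probabilities in stages appears in [13], [14], [25], [26]. The closest query lower bounds are those of Lee [24]. He gives sublinear sparsifiers with additive error and proves near-matching bounds on specially constructed graphs. Our approximation has no additive error, and our lower bound holds for every graph and every candidate family.

**Instance optimality.** The notion is due to Fagin, Lotem and Naor [5]. Grossman, Komargodski and Naor [27] study it for decision trees, where the benchmark of Definition 4 corresponds to randomized certificate complexity. To our knowledge, neither instance optimality for cut or spectral approximation nor the resistance case of Theorem 2 was previously known.

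## VIII. Conclusion and Future Work

For fixed motif size and black-box tests, one explicit quantity, Φ_ε, determines the cost of approximating the motif-weighted graph on every input, within a factor O(ε⁻¹ log³ N). Sampling by estimated sensitivity attains this cost. No other adaptive rule with the same guarantee can improve on it by more than that factor on any input.

Our lower bounds do not cover algorithms that exploit dependencies between overlapping tests, and an input-by-input theory for such algorithms remains open. It is also open whether the factor ln n in Theorem 2 can be removed with O(n) potentials. Finally, the work is theoretical, and we have not compared SAS with SMGP+ experimentally.
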